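# The Price of Adaptive Rewards in Online Optimization with Long-Term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a decision maker who collects adversarial rewards for $T$ rounds under long-term constraints drawn i.i.d. from an unknown distribution. Castiglioni et al. (2022) reduce this problem to black-box regret minimization over arbitrary function classes. Under strict feasibility, they state $\tilde O(T^{1/2})$ bounds on regret and violation against an adversary that reacts to past decisions. We show that the optimal rate in this model is instead $\tilde\Theta(T^{3/4})$. Our lower bound applies to every algorithm. It holds with full feedback, one constraint, and the largest possible feasibility parameter, $\rho=1$. A meta-algorithm that restarts its regret minimizer matches it, also under bandit feedback and without strict feasibility. More generally, if the regret minimizer has rate $t^\gamma$ and the adversary reacts once every $B$ rounds, the optimal rate is $\tilde\Theta(T\max\{B,\sqrt T\}^{\gamma-1})$. Finally, we give problems on which oblivious rewards allow sublinear regret, while adaptive rewards limit every algorithm with sublinear violation to a $\rho/(1+\rho)$ fraction of the optimum. On these problems, i.i.d. constraints are as hard as adversarial ones.

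## 1 Introduction

We consider a decision maker who picks $x_t\in\mathcal X$ in each of $T$ rounds, before seeing a reward function $f_t$ and a vector of constraint functions $g_t$. The aim is to earn as much as the best fixed feasible strategy while keeping $\sum_t g_t(x_t)$ small. With adversarial constraints this is impossible [14]. The literature therefore distinguishes i.i.d. constraints, where one asks for sublinear regret, from adversarial constraints, where one settles for a fraction of the optimum.

Castiglioni et al. [6] treat both cases by a single reduction. It assumes no structure on $\mathcal X$ or on the functions, and only needs a regret minimizer for the Lagrangian utilities $f_t-\langle\lambda_t,g_t\rangle$. With adversarial constraints it earns a $\rho/(1+\rho)$ fraction of the optimum, where $\rho$ measures strict feasibility. With i.i.d. constraints and constant $\rho$, it is stated to preserve the $\tilde O(T^{1/2})$ rate of the regret minimizer, even if the rewards depend on past decisions.

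Such rewards create a feedback loop. The decisions depend on the sampled constraints, the rewards depend on the decisions, and the best strategy in hindsight depends on the rewards. That strategy can thus be feasible in expectation and still violate most of the sampled constraints. The analysis in [6] does not account for this, and later works [2, 3, 22] exclude it by assumption. We determine what it costs.

| Result | Function class | Rewards | Constant $\rho$ | Arbitrary $\rho\ge0$ |
|---|---|---|---|---|
| Bernasconi et al. [3] | finitely many arms | oblivious | $\tilde O(T^{1/2})$ | $\tilde O(T^{1/2})$ |
| Yu, Lee and Lee [22] | convex, Lipschitz | oblivious | $\tilde O(T^{1/2})$ | $\tilde O(T^{1/2})$ |
| Castiglioni et al. [6] | general | oblivious$^*$ | $\tilde O(T^{1/2})$ | $\tilde O(T^{3/4})$ |
| **Ours, lower bound** | general | adaptive | $\Omega(T^{3/4})$ | $\Omega(T^{3/4})$ |
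| **Ours, upper bound** | general | adaptive | $\tilde O(T^{3/4})$ | $\tilde O(T^{3/4})$ |

*Table 1: The larger of regret and violation under i.i.d. constraints. "General" means any class with a $\tilde O(t^{1/2})$ regret minimizer. $^*$Stated in [6] for adaptive rewards; see Section 8.*

### 1.1 Original contributions

Our main result is a lower bound (Theorem 1). We construct a class that has a $\tilde O(t^{1/2})$ regret minimizer against adaptive adversaries. Under a single i.i.d. constraint from this class, every algorithm has regret or violation $\Omega(T^{3/4})$. The algorithm may know the class and use unlimited computation, while the adversary sees only past decisions. Hence the guarantee of [6] for adversarial rewards and stochastic constraints fails in its stated generality, and no other algorithm can restore it.

The same construction shows that the ratio $\rho/(1+\rho)$ can be optimal under i.i.d. constraints (Theorem 2). The earlier tightness results for this ratio that we know of use adversarial constraints.

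We then show that the loss is never worse than this (Theorem 3). Restarting any $\tilde O(t^{1/2})$ regret minimizer every $\sqrt T$ rounds gives $\tilde O(T^{3/4})$ regret and violation, with no dependence on $\rho$. The two bounds match up to logarithmic factors for every regret exponent $\gamma\in[1/2,1)$ and every degree of adaptivity (Corollary 1). Informally, adaptivity squares the learning time: a class that takes $n$ rounds to learn may take $n^2$ rounds once a stochastic constraint is imposed.

## 2 Related works

**Stochastic constraints.** Yu, Neely and Wei [21] obtain $\tilde O(\sqrt T)$ bounds for convex Lipschitz functions under Slater's condition. Bernasconi et al. [3] remove this condition for finitely many arms, and Yu, Lee and Lee [22] remove it for convex functions. For general classes, Bernasconi, Castiglioni and Celli [2] dispense with the knowledge of $\rho$ by asking for small regret on every interval. In [2, 3, 22] the rewards are independent of the sampled constraints. We know of no earlier lower bound separating oblivious from adaptive rewards in this model.

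**Adversarial constraints.** The Lagrangian approach of [6] builds on Immorlica et al. [13]. The ratio $\rho/(1+\rho)$ is shown to be tight against the unconstrained baseline in [2], and Fikioris and Tardos [9] prove the analogous bound for knapsacks. We avoid Slater's condition by doubling the weight of the constraints. This is a discrete version of the exponential potentials in [19, 22], and a doubling rule triggered by violations appears in [8].

**Learning without uniform convergence.** Adaptivity is harmless when the constraint class obeys a uniform martingale law of large numbers [17] at a comparable rate. Learnability does not imply such a law [10, 18]. Our upper bound replaces it by an auxiliary learner that exists only in the analysis, an idea used for linear functions by Nemirovski et al. [15].

**Adaptive data analysis.** Our adversary repeatedly identifies samples held by the learner and makes them useless, as in Hardt and Ullman [11] and Steinke and Ullman [20]. It uses the fingerprinting code of Boneh and Shaw [4], padded as in [5, 16]. The attacks in [11, 20] may ask arbitrary statistical queries. The new difficulty is to run the attack inside a class that stays online learnable, with a regret bound that does not pay for the codes. To prove learnability we use experts that guess the informative rounds, following [1, 10].

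## 3 Preliminaries

A *problem class* consists of a set $\mathcal X$, a family $\mathcal F$ of functions $\mathcal X\to[0,1]$, and a family $\mathcal G$ of functions $\mathcal X\to[-1,1]^m$. The decision maker knows the class and the horizon $T\ge2$. The functions $f_t\in\mathcal F$ and $g_t\in\mathcal G$ are selected without knowledge of $x_t$. They are then revealed entirely (*full feedback*) or only at $x_t$ (*bandit feedback*).

For a probability measure $\xi$ on $\mathcal X$, called a *mixture*, we write $f(\xi)=\mathbb E_{x\sim\xi}f(x)$. As in [6], we assume that all objects are measurable and that optimal mixtures exist. This is automatic in our lower bounds, where all sets are finite. The notation $\tilde O$ hides logarithmic factors in $T$, $m$ and the inverse failure probability.

### 3.1 Oblivious vs. adaptive: adversaries and baselines

Constraints are *stochastic* if the $g_t$ are i.i.d. from an unknown distribution $\mu$ with mean $\bar g$. In that case, let
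$$\mathrm{OPT}=\max_{\xi:\ \bar g(\xi)\le0}\ \sum_{t=1}^Tf_t(\xi),\qquad R^T=\mathrm{OPT}-\sum_{t=1}^Tf_t(x_t),\qquad V^T=\max_{i\in[m]}\sum_{t=1}^Tg_{t,i}(x_t).$$
The *feasibility parameter* is $\rho=\max_\xi\min_i-\bar g_i(\xi)$. For adversarial constraints, $V^T$ is unchanged and $\rho=\max_\xi\min_{t,i}-g_{t,i}(\xi)$. We always assume $\rho\ge0$. These are the definitions of [6].

An adversary is *$B$-batched* if $f_t$ is a function of the decisions in the first $B\lfloor(t-1)/B\rfloor$ rounds. The case $B=T$ is the *oblivious* adversary, and $B=1$ is the *adaptive* adversary of [6]. Our upper bounds also allow the adversary to see the constraint functions of those rounds.

### 3.2 Regret minimizers

Let $\Lambda=\{\lambda\in\mathbb R^m_{\ge0}:\|\lambda\|_1\le1\}$. The *Lagrangian utilities* of a class are
$$\mathcal U=\{vf-\langle\lambda,g\rangle:\ v\in[0,1],\ \lambda\in\Lambda,\ f\in\mathcal F,\ g\in\mathcal G\}.$$
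They take values in $[-1,2]$. A class *has regret bound* $\mathcal E\ge0$ if, for every $\tau\in[T]$ and $\eta\in(0,1)$, there is a regret minimizer (RM) $\mathrm{Init}(\tau,\eta)$ with the following property. Against any adaptively chosen $u_1,\dots,u_\tau\in\mathcal U$, with probability at least $1-\eta$ its outputs satisfy
$$\sup_{x\in\mathcal X}\sum_{t=1}^\tau\big(u_t(x)-u_t(x_t)\big)\le\mathcal E_{\tau,\eta}.$$
The RM receives the same type of feedback as the decision maker. The bound also holds if the run ends at an earlier stopping time, because the remaining rounds can be filled with $0\in\mathcal U$.

**Condition 1** (rate $\gamma$, constant $C$). *The class has regret bound $\mathcal E_{\tau,\eta}=C\tau^\gamma\sqrt{\ln(2T/\eta)}$, where $\gamma\in[1/2,1)$.*

## 4 A family of hard instances

Both lower bounds come from one game. The decision maker chooses which *tasks* to serve, and predicts a label for each served task and each *type* of individual. It is paid for serving the task in demand. It is also tested on a random individual, and fails if any served task is predicted badly.

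**Game description.** Fix a positive integer $n$ and let $M=T^2$. The set of individuals is $Z=[n]\times[M]$, and individual $(q,s)$ has type $q$. The set of tasks is $\Pi=[n]\times2^Z$. We call $A$ the *blacklist* of the task $(j,A)$.

Labels are words in $\{0,1\}^D$, where $D$ is fixed below, or the symbol $\bot$ for a missing label. Let $d$ be the normalized Hamming distance, with $d(\cdot,\bot)=\infty$. Define tolerances $r_h=2^{h-T}/8$ for $h=0,\dots,T$.

A decision is a triple $x=(S,w,h)$ consisting of:

- a set $S\subseteq\Pi$ of at most $n$ served tasks;
- predictions $w:S\times[n]\to\{0,1\}^D$;
- a tolerance level $h\in\{0,\dots,T\}$.

Let $\mathcal Y$ be the set of decisions. For a task $\pi$, a type $q$, and a *record* $y:\Pi\to\{0,1\}^D\cup\{\bot\}$, define the *payment* and the *failure indicator*
$$\phi_\pi(x)=\Big(1-\frac hT\Big)\mathbf 1[\pi\in S],\qquad \psi_{q,y}(x)=\mathbf 1\big[\exists\,\pi'\in S:\ d\big(w(\pi',q),y(\pi')\big)>r_h\big].$$
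After round $t$ the decision maker observes $(\pi_t,q_t,y_t)$. We write $\phi_t$ and $\psi_t$ for the corresponding functions.

**Why the game is learnable.** A comparator makes up to $n^2$ predictions, but $2n$ rounds suffice to imitate it. Its tasks are revealed by $n$ rounds. For each type, one record on which it passes supplies predictions for all of its tasks at once. By the triangle inequality, these predictions pass whenever the comparator does, provided the tolerance is doubled. Doubling costs only $1/T$ per round. Formally:

**Lemma 1.** *For all $\tau\in[T]$ and $\eta\in(0,1)$, there is a full-feedback RM on $\mathcal Y$ for adaptively chosen utilities $v_t\phi_t-\lambda_t\psi_t$, with $v_t,\lambda_t\in[0,1]$, whose regret is at most $7\min\{\tau,\sqrt{n\tau}\}\sqrt{\ln(2T/\eta)}$ with probability at least $1-\eta$.*

**How to trace predictions.** Let $b=\lceil18M^2\ln(2MnT^2)\rceil$, $b'=2^{T+2}Mb$, and $D=2b'+(M-1)b$. A *code* is an ordered partition $(U_0,\dots,U_M)$ of $[D]$ in which $U_0$ and $U_M$ have size $b'$ and the other parts have size $b$. Its codeword $c^s$, for $s\in[M]$, is the indicator vector of $U_s\cup\dots\cup U_M$. All codewords agree on $U_0\cup U_M$, so
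$$d(c^s,c^{s'})\le\frac{Mb}{2b'}=r_0.\tag{1}$$

A word $\omega$ is *accurate* if it is within distance $1/8$ of some codeword. Let $p_s(\omega)$ be its fraction of ones on $U_s$. Let $\mathrm{Tr}(\omega)$ be the least $s\in[M]$ maximizing $p_s(\omega)-p_{s-1}(\omega)$. The next lemma is the argument of [4]. It says that an accurate word gives away one of the codewords used to produce it.

**Lemma 2.** *Let the code be uniformly random, let $K\subseteq[M]$, and let $\omega$ be a function of $(c^s)_{s\in K}$. Conditionally on these codewords, the probability that $\omega$ is accurate and $\mathrm{Tr}(\omega)\notin K$ is at most $1/(nT^2)$.*

**Environment description.** Fix one code for every pair $(\pi,q)\in\Pi\times[n]$, with codewords $c^s_{\pi,q}$ and tracing map $\mathrm{Tr}_{\pi,q}$. The record of $z=(q,s)$ is
$$y^z(\pi)=\begin{cases}\bot&\text{if $z$ is in the blacklist of $\pi$,}\\ c^s_{\pi,q}&\text{otherwise.}\end{cases}$$
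In each round, an independent uniform $z_t\in Z$ is drawn, and $(q_t,y_t)$ are its type and record. Thus the $\psi_t$ are i.i.d.

For a block length $L$, split $[T]$ into $N=\lceil T/L\rceil$ consecutive blocks $J_1,\dots,J_N$ of length $L$, the last possibly shorter. Assume $N\le n$. The adversary starts from $A_1=\emptyset$ and demands the task $\pi^j=(j,A_j)$ throughout block $j$. Writing $x_t=(S_t,w_t,h_t)$, at the end of the block it sets
$$A_{j+1}=A_j\cup\Big\{\big(q,\mathrm{Tr}_{\pi^j,q}(w_t(\pi^j,q))\big):\ t\in J_j,\ \pi^j\in S_t,\ q\in[n]\Big\}.$$
This adversary is deterministic, is $L$-batched, and observes only the decisions.

The blacklists cover a negligible part of the population, so they barely affect the best decision in hindsight. The decision maker, in contrast, loses one of its at most $T$ samples for every block and type on which it predicts accurately. Formally:

**Lemma 3.** *In every run, some $x^\star\in\mathcal Y$ has $\phi_t(x^\star)=1$ for all $t$ and fails on at most a $1/T$ fraction of $Z$.*

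**Lemma 4.** *For every randomized algorithm, there is a choice of the codes such that*
$$\mathbb E\sum_{t=1}^T\big(\phi_t(x_t)-\psi_t(x_t)\big)\le\frac{LT}n+1.$$

All proofs are in Appendix A.

## 5 Lower bounds with stochastic constraints and adaptive rewards

First, we scale the game down until it satisfies Condition 1, and we add a decision that is as safe as possible. This gives our main result.

**Theorem 1.** *Let $T\ge2$, $B\in[T]$ and $\gamma\in[1/2,1)$. There is a finite class with $m=1$ that satisfies Condition 1 under full feedback, with $C=25$, and has the following property. For every algorithm, there are a constraint distribution with $\rho=1$ and a deterministic $B$-batched adversary such that*
$$\mathbb E\Big[R^T+\tfrac12V^T\Big]\ \ge\ \tfrac14\,T\max\{B,\sqrt T\}^{\gamma-1}-2.$$

**Remark 1.** For $\gamma=1/2$ and $B=1$, the bound is $T^{3/4}/4-2$. Since $R^T+V^T/2\le3T/2$, no algorithm can make both $R^T$ and $V^T$ of order $o(T^{3/4})$ with probability $1-1/T$.

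Without the scaling, the loss is a constant fraction of the optimum.

**Theorem 2.** *Let $\rho\in(0,1]$, $T\ge2/\rho$ and $n\ge1$. There is a finite class with $m=1$ and full-feedback regret bound $14\sqrt{n\tau\ln(2T/\eta)}$ that has the following property. For every algorithm, there are a constraint distribution and a deterministic adaptive adversary such that both definitions of the feasibility parameter give $\rho$, $\mathrm{OPT}=T$ in every run, and*
$$\mathbb E\sum_{t=1}^Tf_t(x_t)\ \le\ \frac{\rho}{1+\rho}\,\mathrm{OPT}+\frac{\mathbb E[V^T]}{1+\rho}+\frac{T^2}{n^2}+\frac Tn+1.$$

**Remark 2.** Take $n=\lceil T^{3/5}\rceil$. Against oblivious rewards, Theorem 3 below gives regret and violation $\tilde O(T^{4/5})$. Against adaptive rewards, an algorithm with $\mathbb E[V^T]=o(T)$ earns at most a $\rho/(1+\rho)+o(1)$ fraction of the optimum.

**Remark 3** (Convexity alone does not help). Both theorems remain true if $\mathcal X$ is replaced by the simplex over $\mathcal X$, on which all functions are linear. The RM still plays vertices. The adversary samples a vertex from each played mixture and proceeds as before. All expectations are those of the algorithm that plays the sampled vertices, and the adversary's coins can be fixed by averaging.

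## 6 A meta-algorithm with restarts

In this section we give a reduction that matches Theorem 1. Its inputs are a block length $L\in[T]$, a threshold $W$, and a failure probability $\delta\in(0,1)$. The blocks $J_1,\dots,J_N$ are as in Section 4.

**Algorithm description.** As in [6, 13], a primal and a dual RM play a Lagrangian game. The primal RM is restarted at every block. Time is also divided into *phases* $I_0,I_1,\dots$. A phase ends when its own violation reaches $2W$, and the next phase halves the weight of the rewards. The dual RM is deterministic exponential weights on the $m+1$ vertices of $\Lambda$. Its regret over at most $T$ rounds is at most $\mathcal E^{\mathsf D}=\sqrt{2T\ln(m+1)}$.

> **Algorithm 1.** Set $\eta=\delta/(2T^2)$ and $k=0$. For $t=1,\dots,T$:
>
> 1. If $t$ is the first round of a phase, create a new dual RM.
> 2. If $t$ is the first round of a phase or of a block, create a new primal RM $\mathrm{Init}(L,\eta)$.
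> 3. Obtain $x_t$ from the primal RM and $\lambda_t$ from the dual RM. Play $x_t$ and add $t$ to $I_k$.
> 4. Give the primal RM its feedback on $u_t=2^{-k}f_t-\langle\lambda_t,g_t\rangle$. Give the dual RM the utility $\lambda\mapsto\langle\lambda,g_t(x_t)\rangle$.
> 5. If $\max_i\sum_{s\in I_k}g_{s,i}(x_s)\ge2W$, end the phase and increase $k$ by one.

A phase that ends with a large violation must have earned a large surplus of reward. This surplus pays for the errors of the following phase. Formally:

**Lemma 5.** *Let $W\ge1$. Suppose that a mixture $\xi$ satisfies, for every nonempty phase $I_k$,*
$$2^{-k}\sum_{t\in I_k}f_t(\xi)\le\sum_{t\in I_k}u_t(x_t)+W-\mathcal E^{\mathsf D}.\tag{2}$$
*Then $\sum_{t=1}^T(f_t(\xi)-f_t(x_t))\le W$ and $V^T\le3W\log_2(4T)$.*

## 7 Analysis with stochastic and adversarial constraints

We need (2) for the optimal mixture, but we cannot apply a concentration inequality at that mixture. We therefore replace it by mixtures that change once per block and are fixed before their block begins. They come from an auxiliary RM, used only in the analysis, which draws its own samples from $\mu$. Formally:

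**Lemma 6.** *Fix $\mu$. With every sequence $(v_t,\lambda_t,f_t)_{t\le T}$ in $[0,1]\times\Lambda\times\mathcal F$ one can associate mixtures $\zeta_1,\dots,\zeta_N$, where $\zeta_j$ depends only on the terms preceding $J_j$, such that the following holds. With $\bar u_t=v_tf_t-\langle\lambda_t,\bar g\rangle$, every mixture $\xi$ satisfies*
$$\sum_{t=1}^T\bar u_t(\xi)\le\sum_{j=1}^N\sum_{t\in J_j}\bar u_t(\zeta_j)+L(\mathcal E_{N,\eta}+1).$$

Concentration does hold at the $\zeta_j$. Thanks to the restarts, the primal RM competes with them at a cost of $N\mathcal E_{L,\eta}$. The two costs balance at $L=\sqrt T$. In what follows, $W_0=N\mathcal E_{L,\eta}+\mathcal E^{\mathsf D}$.

**Theorem 3.** *Suppose that the constraints are stochastic and that one of the following holds:*

- *(a) the adversary is adaptive and $W\ge W_0+L(\mathcal E_{N,\eta}+1)+\sqrt{2T\ln(1/\eta)}$;*
- *(b) the adversary is $L$-batched and $W\ge W_0+N\sqrt{2L\ln(1/\eta)}$;*
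- *(c) the adversary is adaptive, $\mathcal X$ is finite, and $W\ge W_0+\sqrt{2T\ln(|\mathcal X|/\eta)}$.*

*Then, with probability at least $1-\delta$, Algorithm 1 has $R^T\le W$ and $V^T\le3W\log_2(4T)$.*

Together with Theorem 1, this determines the optimal rate.

**Corollary 1.** *Fix $\gamma\in[1/2,1)$ and $C\ge25$. Consider classes satisfying Condition 1, stochastic constraints, and $B$-batched adversaries with known $B$. The best worst-case bound on $\max\{R^T,V^T\}$ that holds with probability $1-1/T$ is*
$$\tilde\Theta\big(T\max\{B,\sqrt T\}^{\gamma-1}\big).$$
*This is so whether one assumes $\rho=1$ or only $\rho\ge0$. For $\gamma=1/2$, the rate is $\tilde\Theta(\min\{T/\sqrt B,\ T^{3/4}\})$.*

The algorithm also keeps the ratio of [6] when the constraints turn out to be adversarial.

**Theorem 4.** *Suppose that rewards and constraints are adversarial and $W\ge W_0$. With probability at least $1-\delta$, Algorithm 1 has $V^T\le3W\log_2(4T)$ and*
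$$\sum_{t=1}^Tf_t(x_t)\ge\frac\rho{1+\rho}\,\sup_\xi\sum_{t=1}^Tf_t(\xi)-W.$$

## 8 Consequences for the black-box framework

**The guarantee for adversarial rewards.** In [6] the primal RM is tailored to the functions at hand, as it is here. On the class of Theorem 1 with $\gamma=1/2$, the bounds in Section 5 of [6] would give $R^T,V^T=\tilde O(\sqrt T)$ with probability $1-1/T$. This contradicts Remark 1.

The step that fails is the use of the Azuma–Hoeffding inequality on $g_t(\xi^*)-\bar g(\xi^*)$, where $\xi^*$ is optimal in hindsight. With adaptive rewards these terms need not be martingale differences. The step is valid with oblivious or stochastic rewards, and it is not used for adversarial constraints. For finite $\mathcal X$, a union bound repairs it at a cost of order $\sqrt{T\ln|\mathcal X|}$, so the rates in the auction applications of [6] are unaffected.

**Adaptivity squares the learning time.** Consider classes with regret bound $\tilde O(\sqrt{n\tau})$, and ignore logarithmic factors. By Theorem 3, regret and violation become sublinear at $T\gg n$ for oblivious rewards, and at $T\gg n^2$ for adaptive rewards. In the window $n\ll T\ll n^2$, the optimal worst-case ratio against adaptive rewards is exactly $\rho/(1+\rho)$. Theorem 4 with $L=T$ attains it, and Theorem 2 rules out anything better.

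**Future research direction: structured classes.** Our hard classes depend on $T$ and have doubly exponential size. A very large size is unavoidable: by Theorem 3(c) with $L=T$, a $T^{3/4}$ lower bound at $\gamma=1/2$ requires $\ln|\mathcal X|=\tilde\Omega(\sqrt T)$. We leave open which structural property of a class decides whether adaptivity is free. We also leave open whether one algorithm can attain the rate of Corollary 1 for all $B$ at once.

## A Omitted proofs

We use three standard facts.

**(F1)** Consider $K$ experts over $\tau$ rounds, with adaptively chosen payoffs in an interval of length $r$. The exponential weights mixture has regret at most $r\sqrt{\tau\ln(K)/2}$. If an expert is sampled from the mixture in each round, then with probability at least $1-\eta$ the regret is larger by at most $r\sqrt{\tau\ln(1/\eta)/2}$ [7, Theorem 2.2 and Corollary 4.2].

**(F2)** A sum of $\tau$ martingale differences, each conditionally confined to an interval of length $2$, exceeds $\sqrt{2\tau\ln(1/\eta)}$ with probability at most $\eta$ (Azuma–Hoeffding).

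**(F3)** The mean of $k$ draws without replacement from a $\{0,1\}$-valued population exceeds the population mean by $\alpha$ or more with probability at most $e^{-2k\alpha^2}$. The same holds for deviations below the mean [12, Section 6].

### A.1 Proofs omitted from Section 4

**Proof of Lemma 1.** Utilities lie in $[-1,1]$, so the regret never exceeds $2\tau$. This settles the case $\tau\le n$. Assume $\tau>n$. After seeing $u_t$, the RM fixes any tuple $(v_t,\lambda_t,\pi_t,q_t,y_t)$ that represents it.

We define one expert for every triple $(P,Q,h')$ with $P,Q\subseteq[\tau]$, $|P|,|Q|\le n$ and $h'\in\{0,\dots,T\}$. In round $t$, the expert uses level $h'$ and serves $\{\pi_s:s\in P,\ s<t\}$. For a served task $\pi$ and a type $q$, it finds the least $s\in Q$ with $s<t$ and $q_s=q$, and predicts $y_s(\pi)$. If there is no such $s$, or if $y_s(\pi)=\bot$, it predicts the zero word. There are at most $(T+1)^{2n+1}$ experts, and the RM runs sampled exponential weights on them.

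Fix the realized sequence and a comparator $x=(S,w,h)$. We claim that some expert has total utility at least $\sum_tu_t(x)-2n-1$.

*Case $h=T$.* Then $u_t(x)\le0$ for all $t$, and any expert with $P=\emptyset$ has utility $0$.

*Case $h<T$.* Let $P$ contain the first round in which $\pi$ is demanded, for each $\pi\in S$ that is ever demanded. Let $Q$ contain the first round with $q_t=q$ and $\psi_t(x)=0$, for each type $q$ that has such a round. Let $e_t$ be the decision of the expert $(P,Q,h+1)$. It serves only tasks in $S$.

If $t\notin P$ and $\pi_t\in S$, then $e_t$ serves $\pi_t$. Hence $\phi_t(e_t)\ge\phi_t(x)-1/T$ for all $t\notin P$.

If $t\notin Q$ and $\psi_t(x)=0$, then the unique $s\in Q$ with $q_s=q_t$ satisfies $s<t$ and $\psi_s(x)=0$. For every $\pi\in S$, both $y_s(\pi)$ and $y_t(\pi)$ are therefore words within distance $r_h$ of $w(\pi,q_t)$. They are within $2r_h=r_{h+1}$ of each other, so $\psi_t(e_t)=0$. Hence $\psi_t(e_t)\le\psi_t(x)$ for all $t\notin Q$.

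It follows that $u_t(e_t)\ge u_t(x)-1/T-\mathbf 1[t\in P]-\mathbf 1[t\in Q]$. Summing over $t$ proves the claim.

Let $\ell=\ln(2T/\eta)\ge1$. By (F1), with probability at least $1-\eta$ the regret is at most
$$2n+1+\sqrt{2\tau(2n+1)\ln(T+1)}+\sqrt{2\tau\ln(1/\eta)}\le(3+\sqrt6+\sqrt2)\sqrt{n\tau\ell}\le7\sqrt{n\tau\ell}.\qquad\square$$

**Proof of Lemma 2.** We have $|U_0|=|U_M|\ge3D/8$. Every codeword is $0$ on $U_0$ and $1$ on $U_M$. An accurate $\omega$ differs from a codeword in at most $D/8$ places, so $p_0(\omega)\le1/3$ and $p_M(\omega)\ge2/3$. By telescoping, $s=\mathrm{Tr}(\omega)$ then satisfies
$$p_s(\omega)-p_{s-1}(\omega)\ge\frac1{3M}.\tag{3}$$

Now fix $s\notin K$ and condition on all codewords other than $c^s$. This fixes $\omega$. It amounts to revealing $U=U_{s-1}\cup U_s$ and every part other than $U_{s-1}$ and $U_s$. Each of these two parts is then a uniformly random subset of $U$ of its prescribed size, which is at least $b$.

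Let $p$ be the fraction of ones of $\omega$ on $U$. Inequality (3) requires $p_s(\omega)\ge p+1/(6M)$ or $p_{s-1}(\omega)\le p-1/(6M)$. By (F3), this has probability at most $2e^{-b/(18M^2)}$. We average over the codewords outside $K$ and sum over $s\notin K$. The total is at most $2Me^{-b/(18M^2)}\le1/(nT^2)$. $\square$

**Proof of Lemma 3.** Let $x^\star$ serve $\pi^1,\dots,\pi^N$ at level $0$, with predictions $w(\pi,q)=c^1_{\pi,q}$. This is allowed because $N\le n$, and it gives $\phi_t(x^\star)=1$ for all $t$. The blacklists are nested, so by (1) the decision $x^\star$ passes on every $z\notin A_N$. Each round adds at most $n$ individuals to the blacklist. Hence $|A_N|/|Z|\le nT/(nT^2)=1/T$. $\square$

**Proof of Lemma 4.** Draw all codes independently and uniformly. It suffices to prove the bound on average over this draw.

For $t\in J_j$, let $G_t$ be the set of types $q$ such that $\pi^j\in S_t$ and $w_t(\pi^j,q)$ is accurate for the code of $(\pi^j,q)$. Call the pair $(t,q)$ *bad* if $q\in G_t$ and
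$$\big(q,\mathrm{Tr}_{\pi^j,q}(w_t(\pi^j,q))\big)\notin\{z_1,\dots,z_{t-1}\}\setminus A_j.$$

*Step 1: bad pairs are rare.* Fix $t\in J_j$, a type $q$, and a task $\pi=(j,A)$. Condition on the algorithm's coins, on $z_1,\dots,z_{t-1}$, and on all codes except that of $(\pi,q)$. The remaining code is still uniform. Let
$$K=\big\{s:(q,s)\in\{z_1,\dots,z_{t-1}\}\setminus A\big\}.$$
The records seen before round $t$ depend on this code only through $(c^s_{\pi,q})_{s\in K}$. Moreover, so far the adversary has used only tracing maps of tasks whose first coordinate is below $j$. By induction on the rounds, $x_1,\dots,x_t$ and $\pi^1,\dots,\pi^j$ are functions of $(c^s_{\pi,q})_{s\in K}$. In particular, so is the event $\{\pi^j=\pi\}$. Lemma 2 gives, after removing the conditioning,
$$\Pr[\pi^j=\pi\text{ and }(t,q)\text{ is bad}]\le\frac{\Pr[\pi^j=\pi]}{nT^2}.$$
Summing over $\pi$, $t$ and $q$, a bad pair exists with probability at most $1/T$.

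*Step 2: accuracy consumes samples.* Suppose that no pair is bad, and let $\Gamma_j=\bigcup_{t\in J_j}G_t$. For every $q\in\Gamma_j$, the set $A_{j+1}\setminus A_j$ contains an element of $\{z_1,\dots,z_T\}$ of type $q$. The sets $A_{j+1}\setminus A_j$ are disjoint, so $\sum_j|\Gamma_j|\le T$ and $\sum_t|G_t|\le LT$. In every run we also have $\sum_t|G_t|\le nT$. Therefore $\mathbb E\sum_t|G_t|\le LT+n$.

*Step 3: only accurate types pay.* If $\phi_t(x_t)-\psi_t(x_t)>0$, then $\pi_t\in S_t$ and $\psi_t(x_t)=0$. In that case $y_t(\pi_t)$ is a codeword within distance $r_{h_t}\le1/8$ of $w_t(\pi_t,q_t)$. Thus
$$\phi_t(x_t)-\psi_t(x_t)\le\mathbf 1[q_t\in G_t].$$
The type $q_t$ is uniform and independent of $G_t$, so $\Pr[q_t\in G_t]=\mathbb E|G_t|/n$. Summing over $t$ and using Step 2 completes the proof. $\square$

### A.2 Proofs omitted from Section 5

**Proof of Theorem 1.** Let $L=B\lceil\sqrt T/B\rceil$, $n=4L$ and $\epsilon=L^{\gamma-1}\le1$. Then $\sqrt T\le L\le2\max\{B,\sqrt T\}$ and $N\le L\le n$. Since $B$ divides $L$, the adversary of Section 4 is $B$-batched.

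Let $\mathcal X=\mathcal Y\cup\{x^\circ\}$. The class has a reward function for every task, and a constraint function for every type and record. They are defined by
$$f=\frac{1+\epsilon\phi_\pi}2\quad\text{and}\quad g=\epsilon\psi_{q,y}\quad\text{on }\mathcal Y,\qquad f(x^\circ)=0,\quad g(x^\circ)=-1.$$
The class does not depend on the codes, and $x^\circ$ shows that $\rho=1$.

*Condition 1.* On $\mathcal Y$ we have $vf-\lambda g=v/2+\epsilon\big((v/2)\phi-\lambda\psi\big)$. Run the RM of Lemma 1 on the utilities $(v/2)\phi-\lambda\psi$. Choose between its output and $x^\circ$ by sampled exponential weights with two experts. Give each of the two algorithms failure probability $\eta/2$, and let $\ell=\ln(2T/\eta)$.

We have $\min\{\tau,\sqrt{n\tau}\}\le n^{1-\gamma}\tau^\gamma$, $\epsilon n^{1-\gamma}=4^{1-\gamma}\le2$, and $\ln(4T/\eta)\le2\ell$. By Lemma 1 and (F1) with $r=3$, the regret is at most
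$$14\tau^\gamma\sqrt{2\ell}+6\sqrt{\tau\ell/2}\le25\,\tau^\gamma\sqrt\ell.$$

*The baseline.* Mix the decision $x^\star$ of Lemma 3, with weight $1-1/T$, and $x^\circ$, with weight $1/T$. This mixture has $\bar g\le\epsilon/T-1/T\le0$. Hence, in every run,
$$\mathrm{OPT}\ge(T-1)\frac{1+\epsilon}2\ge\frac{T(1+\epsilon)}2-1.$$

*The algorithm.* Any algorithm for this class defines one for the game of Section 4, in which playing $x^\circ$ counts as serving no task. Thus we set $\phi_t(x^\circ)=\psi_t(x^\circ)=0$. For every $x\in\mathcal X$,
$$f_t(x)-\tfrac12g_t(x)=\tfrac12+\tfrac\epsilon2\big(\phi_t(x)-\psi_t(x)\big).$$
With the codes given by Lemma 4,
$$\mathbb E\Big[R^T+\tfrac12V^T\Big]\ge\frac{\epsilon T}2-1-\frac\epsilon2\Big(\frac T4+1\Big)\ge\frac{3\epsilon T}8-2.$$
Finally, $\epsilon\ge\max\{B,\sqrt T\}^{\gamma-1}/\sqrt2$ and $3/(8\sqrt2)\ge1/4$. $\square$

**Proof of Theorem 2.** Let $\mathcal X=\mathcal Y$, with rewards $f=\phi_\pi$ and constraints $g=-\rho+(1+\rho)\psi_{q,y}$. Constraints take values in $\{-\rho,1\}$, and a decision that serves no task always has $g=-\rho$. Both feasibility parameters therefore equal $\rho$. The regret bound follows from Lemma 1, because
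$$vf-\lambda g=\lambda\rho+2\Big(\frac v2\,\phi-\frac{\lambda(1+\rho)}2\,\psi\Big).$$

Use the environment of Section 4 with $L=\lceil T/n\rceil$, so that $N\le n$. By Lemma 3, $\bar g(x^\star)\le-\rho+2/T\le0$, and so $\mathrm{OPT}=T$. By Lemma 4,
$$\mathbb E\sum_tf_t(x_t)\le\mathbb E\sum_t\psi_t(x_t)+\Big(\frac Tn+1\Big)\frac Tn+1.$$
It remains to substitute $\sum_t\psi_t(x_t)=(\rho T+V^T)/(1+\rho)$. $\square$

### A.3 Proof omitted from Section 6

**Proof of Lemma 5.** Let $I_0,\dots,I_\kappa$ be the nonempty phases. Put $R_k=\sum_{t\in I_k}(f_t(\xi)-f_t(x_t))$ and $V_k=\max_i\sum_{t\in I_k}g_{t,i}(x_t)$. The dual RM guarantees
$$\sum_{t\in I_k}\langle\lambda_t,g_t(x_t)\rangle\ge\max\{0,V_k\}-\mathcal E^{\mathsf D}.$$
Together with (2), this gives $2^{-k}R_k+\max\{0,V_k\}\le W$.

For $k<\kappa$ we have $V_k\ge2W$, and so $R_k\le-2^kW$. For the last phase, $R_\kappa\le2^\kappa W$. Hence
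$$\sum_kR_k\le2^\kappa W-(2^\kappa-1)W=W.$$

If $\kappa\ge1$, then $-T\le R_{\kappa-1}\le-2^{\kappa-1}W$. In all cases, there are at most $\log_2(4T)$ phases. Step 5 of the algorithm ensures $V_k\le2W+1\le3W$. Therefore $V^T\le\sum_kV_k\le3W\log_2(4T)$. $\square$

### A.4 Proofs omitted from Section 7

**Proof of Lemma 6.** Fix the sequence, and extend it to length $NL$ by terms with $v_t=0$ and $\lambda_t=0$. All blocks now have length $L$.

For each $j$, independently draw a uniform round $\sigma_j\in J_j$ and a function $g'_j\sim\mu$. Run $\mathrm{Init}(N,\eta)$ on the utilities
$$u'_j=v_{\sigma_j}f_{\sigma_j}-\langle\lambda_{\sigma_j},g'_j\rangle\in\mathcal U.$$
Let $x'_j$ be its $j$-th output. Let $\zeta_j$ be the law of $x'_j$ over these draws and the coins of the RM. This law depends only on the terms preceding $J_j$.

For every fixed $x$ we have $\mathbb E\,u'_j(x)=\frac1L\sum_{t\in J_j}\bar u_t(x)$. Since $u'_j$ is independent of $x'_j$, also $\mathbb E\,u'_j(x'_j)=\frac1L\sum_{t\in J_j}\bar u_t(\zeta_j)$. The regret of the RM never exceeds $3N$, so its expectation is at most $\mathcal E_{N,\eta}+3N\eta\le\mathcal E_{N,\eta}+1$. Thus, for every $\xi$,
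$$\frac1L\sum_{j=1}^N\sum_{t\in J_j}\big(\bar u_t(\xi)-\bar u_t(\zeta_j)\big)=\mathbb E\sum_{j=1}^N\big(u'_j(\xi)-u'_j(x'_j)\big)\le\mathcal E_{N,\eta}+1.\qquad\square$$

**Proof of Theorem 3.** At most $T$ primal RMs are created, each with fresh coins. Hence, with probability at least $1-T\eta\ge1-\delta/2$,
$$\sum_{t\in I_k\cap J_j}\big(u_t(\zeta)-u_t(x_t)\big)\le\mathcal E_{L,\eta}\qquad\text{for all $k$, $j$ and all mixtures $\zeta$.}\tag{4}$$
In each case we find a second event of probability at least $1-\delta/2$. On the two events, (2) holds for all $\xi$ with $\bar g(\xi)\le0$ simultaneously. Since $W\ge\mathcal E^{\mathsf D}\ge1$, Lemma 5 then proves the theorem. Note that $\lambda_t$ and the event $\{t\in I_k\}$ are determined before $g_t$ is drawn.

*Case (a).* Fix $k\in\{0,\dots,T-1\}$. Apply Lemma 6 to the realized sequence
$$\big(2^{-k}\mathbf 1[t\in I_k],\ \lambda_t\mathbf 1[t\in I_k],\ f_t\big)_{t\le T},$$
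and write $\zeta(t)=\zeta_j$ for $t\in J_j$. The mixture $\zeta(t)$ is determined before round $t$. By (F2), with probability at least $1-\eta$,
$$\sum_{t=1}^T\mathbf 1[t\in I_k]\,\big\langle\lambda_t,\,g_t(\zeta(t))-\bar g(\zeta(t))\big\rangle\le\sqrt{2T\ln(1/\eta)}.$$
Take a union bound over $k$. For every $\xi$ with $\bar g(\xi)\le0$,
$$\begin{aligned}
2^{-k}\sum_{t\in I_k}f_t(\xi)&\le\sum_{t\in I_k}\bar u_t(\xi)\\
&\le\sum_{t\in I_k}\bar u_t(\zeta(t))+L(\mathcal E_{N,\eta}+1)\\
&\le\sum_{t\in I_k}u_t(\zeta(t))+\sqrt{2T\ln(1/\eta)}+L(\mathcal E_{N,\eta}+1)\\
&\le\sum_{t\in I_k}u_t(x_t)+N\mathcal E_{L,\eta}+\sqrt{2T\ln(1/\eta)}+L(\mathcal E_{N,\eta}+1).
\end{aligned}$$
The four steps use feasibility, Lemma 6, the concentration bound, and (4), in this order. This proves (2).

*Case (b).* For each fixed interval $I$ contained in a block, let $\xi_I$ maximize $\sum_{t\in I}f_t(\xi)$ subject to $\bar g(\xi)\le0$. The adversary is $L$-batched, so $\xi_I$ is determined before the block begins. Apply (F2) and a union bound over at most $T^2$ intervals. With probability at least $1-\delta/2$, every such $I$ satisfies
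$$\sum_{t\in I}\langle\lambda_t,g_t(\xi_I)\rangle\le\sqrt{2L\ln(1/\eta)}.$$
For $I=I_k\cap J_j$ and any feasible $\xi$, it follows that
$$2^{-k}\sum_{t\in I}f_t(\xi)\le2^{-k}\sum_{t\in I}f_t(\xi_I)\le\sum_{t\in I}u_t(\xi_I)+\sqrt{2L\ln(1/\eta)}.$$
Applying (4) and summing over $j$ gives (2).

*Case (c).* Apply (F2) and a union bound over all pairs $(k,x)$. With probability at least $1-T\eta$, every pair satisfies
$$\sum_{t\in I_k}\langle\lambda_t,g_t(x)-\bar g(x)\rangle\le\sqrt{2T\ln(|\mathcal X|/\eta)}.$$
By linearity, the same holds for all mixtures. For feasible $\xi$, this gives
$$2^{-k}\sum_{t\in I_k}f_t(\xi)\le\sum_{t\in I_k}u_t(\xi)+\sqrt{2T\ln(|\mathcal X|/\eta)},$$
and (4) yields (2). $\square$

**Proof of Corollary 1.** The lower bound follows from Theorem 1, as in Remark 1. For the upper bound, take the smallest threshold $W$ allowed by Theorem 3.

If $B\le\sqrt T$, use case (a) with $L=\lceil\sqrt T\rceil$. Then $N\le L$ and $W=\tilde O(L^{1+\gamma})=\tilde O(T^{(1+\gamma)/2})$.

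If $B>\sqrt T$, use case (b) with $L=B$. Then $N\le2T/B$ and $W=\tilde O(TB^{\gamma-1}+TB^{-1/2}+\sqrt T)=\tilde O(TB^{\gamma-1})$. $\square$

**Proof of Theorem 4.** We use the mixing argument of [6]. Let $\xi^\circ$ attain the maximum in the definition of $\rho$. For any mixture $\xi$, let $\xi'=(\rho\xi+\xi^\circ)/(1+\rho)$. In every round, $g_t(\xi')\le0$ and $f_t(\xi')\ge\frac\rho{1+\rho}f_t(\xi)$. In particular, $2^{-k}f_t(\xi')\le u_t(\xi')$ for $t\in I_k$.

The event (4) does not require stochastic constraints, and it has probability at least $1-\delta$. On this event every such $\xi'$ satisfies (2), and Lemma 5 gives both claims. $\square$
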